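# DEPTH IS NOT THE ONLY BUDGET: A DEPTH–WORKLOAD LAW FOR MINORITY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A label can be valid although only a fraction $w$ of annotators would defend it. Separating such a label from noise takes order $w^{-2}$ anonymous votes. We determine how much of this cost disappears when each annotator may answer up to $L$ questions. In our model, every valid label has a hidden constituency of annotators, drawn from an arbitrary finite family of overlapping groups. Votes are conditionally independent, with fixed known rates inside and outside the constituency. Valid labels are sparse, and the number of candidate labels tends to infinity. We require false discovery rate (FDR) control and high recall for every constituency. If at most $d$ constituencies are logically independent, with $2\le d\le 1/w$, the worst-case number of votes per candidate label is

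$$\min\Big\{\frac1{w^2},\ \frac1w\Big[1+\Big(\frac d{wL}\Big)^d\Big]\Big\},$$

up to constant factors in front and on $L$. The lower bound covers all adaptive procedures. The matching procedure uses no gold labels, demographics, or knowledge of the groups, and controls FDR at every sample size. It is also optimal for each individual population, up to a factor $O(\log(1/w))$ in votes and a factor two in workload.

## 1 INTRODUCTION

Some valid labels are recognized by few people. An insult may exist in only one dialect, and an allusion may be clear to only one community. Perspectivist annotation aims to retain these judgments (Plank, 2022), but in a table of vote counts they look much like mistakes.

Anonymous (2027) formulates label validity as multiple testing and quantifies this difficulty. If a group of mass $w$ endorses a label at a rate $\Delta$ above the noise, exact recovery on a single object needs order $(w\Delta)^{-2}$ votes. That paper finds that common datasets can fall short of this depth, and leaves targeted annotation as a main open direction. The question behind that direction is *how many votes does it take to hear every perspective, if we may choose whom to ask?*

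Targeting is circular. We need valid minority labels to recognize the right annotators, and the right annotators to recognize those labels. Moreover, different labels appeal to different, overlapping groups. Each person also answers only so many questions, and those spent learning who they are cannot be spent on new labels. Annotation thus has two budgets: *depth*, the votes per candidate label, and *workload*, the votes per annotator.

### 1.1 Our Contributions

We determine how one budget can be exchanged for the other. The setting, specified in §2, has finitely many hidden groups, known vote rates, sparse valid labels, and a table whose size tends to infinity.

First, a single quantity governs the optimal depth in each population. It gives a lower bound for all adaptive procedures (Proposition 1). One procedure, which is not told the population, meets this bound up to a logarithmic factor when allowed twice the workload (Theorem 2).

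Second, we evaluate the worst case with no logarithmic loss (Theorem 4). The answer does not involve the number of groups. It involves the largest number $d$ of groups whose memberships can occur in every combination. For fixed $d\ge2$ and fixed vote rates, workloads below $w^{-(1-1/d)}$ leave the worst-case depth at order $w^{-2}$. The depth then falls like $L^{-d}$ until it reaches order $w^{-1}$. The upper bound rests on a combinatorial lemma, which shows that $d$ confirmed memberships suffice to predict further ones with a precision independent of $w$.

### 1.2 Related Work

**Budgets in crowdsourcing.** Karger et al. (2014) obtain order-optimal budgets when each worker has a single reliability, and Khetan & Oh (2016) add item difficulty. Ho et al. (2013) route tasks of known types using gold questions. Closest to us are specialization models, in which workers and tasks fall into disjoint hidden types (Shah & Lee, 2018; Kim et al., 2024). There, clustering workers can reduce the depth from quadratic to nearly linear in the number of types. Disjoint types have $d=1$. We allow arbitrary overlap, and prove matching bounds for adaptive procedures under a workload cap.

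**Disagreement as signal.** Ivey et al. (2025) separate perspectives from noise using annotator backgrounds, and Mehrotra et al. (2026) allocate human annotation across perspectives. Singer et al. (2026) model annotators who specialize in rare classes. Our question is the smallest budget with which any method can cover unobserved groups.

**Sequential testing and dimension.** Our max–min information follows the pattern of Chernoff (1959). The early-stopping test is a form of Wald's (1945), as used in searches for biased coins (Jamieson et al., 2016). The release rule is a special case of e-BH (Wang & Ramdas, 2022). The entropy half of Lemma 3 is in the spirit of Haussler et al. (1994), and sampling from common intersections recalls dependent random choice (Fox & Sudakov, 2011).

## 2 PROBLEM FORMULATION

There are $n$ object–label pairs and an unlimited supply of annotators. Logarithms are natural.

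**Assumption (Constituency model).**

I. **Population.** A population $\mathcal P$ consists of a finite set $\mathcal U$ of annotator types, a distribution $\mu$ on $\mathcal U$, a family $\mathcal A$ of subsets of $\mathcal U$ called *constituencies*, and a distribution $\nu$ on $\mathcal A$. Both distributions have full support, and $\mu(A)\ge w$ for all $A\in\mathcal A$. Annotator $j$ has type $U_j\sim\mu$. Pair $h$ is valid with probability $\pi$, and then has constituency $A_h\sim\nu$. Otherwise $A_h=\varnothing$. All these variables are independent and hidden.

II. **Votes.** Given the hidden variables, the votes are independent, with
$$Y_{hj}\sim\mathrm{Bernoulli}\big(p_0+\Delta\,\mathbb 1\{U_j\in A_h\}\big),\qquad 0<\eta\le p_0<p_1:=p_0+\Delta\le1-\eta.$$

III. **Targets and sparsity.** The FDR level is $q\le1/4$ and the miss rate is $\varepsilon\le1/8$. Also $w\le1/2$ and $0<\pi\log\frac1{qw\varepsilon}\le1$.

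A procedure requests votes adaptively, each at most once, and may randomize. It has *workload* $L$ if no annotator casts more than $L$ votes. After $T$ votes it releases a set $\widehat{\mathcal R}$. With $\mathcal H_0$ denoting the invalid pairs, we require

$$\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal R}\cap\mathcal H_0|}{|\widehat{\mathcal R}|\vee1}\le q,\qquad \mathrm{Power}_A=\frac1n\sum_h\Pr(h\in\widehat{\mathcal R}\mid A_h=A)\ge1-\varepsilon\quad\forall A\in\mathcal A.\tag{1}$$

The *optimal depth* is
$$M(\mathcal P,L)=\limsup_{n\to\infty}\ \inf\ \mathbb E[T]/n,$$
where the infimum is over procedures of workload $L$ satisfying (1). Every vote counts toward $T$, including those spent learning about annotators.

A random annotator endorses a label whose constituency has mass $w$ with probability $p_0+w\Delta$, as in Proposition 1 of Anonymous (2027). We add that types persist and constituencies recur across objects.

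### 2.1 Why Minority Labels Call for Interviews

Imagine that we had sample labels from every constituency. An *interview* is a decision tree of depth at most $L$. Each internal node names some $B\in\mathcal A$ and obtains a fresh vote on a label with constituency $B$. Each leaf is marked *keep* or *dismiss*. A *plan* is a random interview, chosen independently of the annotator.

An annotator's *profile* $a$ consists of the interview and the leaf reached. Put $m_a(A)=\Pr(U\in A\mid a)$. A kept annotator casts $L$ further votes, so we define

$$\mathrm{cost}=\mathbb E[\text{questions asked}]+L\Pr(\text{keep}),\qquad I_L=\sup_{\text{plans}}\ \min_{A\in\mathcal A}\frac{L\,\mathbb E[\mathbb 1_{\rm keep}\,m_a(A)^2]}{\mathrm{cost}}.$$

Interviews of cost zero are excluded, so every interview costs at least one. The quantity $\Delta^2I_L$ measures the information per vote about the worst-served constituency.

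**Proposition 1 (Workload lower bound).** *Under the constituency model, for every $n$, every procedure of workload $L$ that satisfies (1), even one that knows $\mathcal P$, has*
$$\frac{\mathbb E[T]}n\ge\frac{\eta^3}{12}\cdot\frac{\log(1/\varepsilon)}{\Delta^2I_L}.$$

The procedure need not interview first. It may recall annotators and choose their questions in light of all earlier votes.

## 3 TARGETED EVIDENCE AND FDR CONTROL

### 3.1 A Procedure for Every Population

Let $\Gamma=\{2^{-i}:i\ge0,\ 2^{-i}\ge w/4\}$. A *graded* interview also assigns a target precision $\gamma_a\in\Gamma$ to each kept leaf. Define

$$J_L=\sup_{\text{graded plans}}\ \min_{A\in\mathcal A}\frac{L\,\mathbb E[\mathbb 1_{\rm keep}\,\gamma_a^2\,\mathbb 1\{m_a(A)\ge\gamma_a\}]}{\mathrm{cost}}.\tag{2}$$

The procedure has four steps, specified fully in App. C.

*Pilot.* Annotate a vanishing fraction of the pairs deeply and group them by constituency. This supplies the interview questions.

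*Interview.* Choose a plan that maximizes an estimate of (2), and use it to sort new annotators into pools by profile.

*Test.* Show each remaining pair to several random pools. Leave a pool as soon as its votes resemble noise.

*Release.* Return the pairs that pass some test, provided there are at least $\pi n/2$ of them.

**Theorem 2 (FDR control at near-optimal depth).** *This procedure has workload $2L$ and is given only $n,L,p_0,p_1,w,\pi,q,\varepsilon$.*

*(i) It has $\mathrm{FDR}\le q$ for every $n$. This requires only that each vote on an invalid pair has mean at most $p_0$, given $\mathcal H_0$ and the past.*

*(ii) Under the constituency model, for each population and all sufficiently large $n$, it satisfies (1) and*
$$\frac{\mathbb E[T]}n\le C\,\frac{\log(1/\varepsilon)}{\Delta^2J_L}\le C'\log(1/w)\,\frac{\log(1/\varepsilon)}{\Delta^2I_L},$$
*where $C,C'$ are absolute constants.*

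*Without the pilot and interviews, it has workload one and the same guarantees at depth $C\log(1/\varepsilon)/(w\Delta)^2$.*

### 3.2 The Depth–Workload Law

Call $k$ constituencies *logically independent* if all $2^k$ membership patterns occur in $\mathcal U$. The *dimension* of $\mathcal P$ is the largest such $k$, also known as the dual VC dimension of $\mathcal A$. Groups that are pairwise nested or disjoint have dimension at most one. Half-spaces in a $d$-dimensional opinion space have dimension at most $d$, however many there are.

**Lemma 3 (Localization).** *Let $\mathcal P$ have dimension at most $d\ge1$, and let $B_1,\dots,B_k\in\mathcal A$. For each $S\subseteq[k]$, let $\mu_S$ be a probability measure on $\mathcal U$ supported on $\bigcap_{i\in S}B_i$. The average of $\mu_S(B_i)$ over all $(i,S)$ with $i\notin S$ is at least $4^{-d}$ if $k=d+1$, and at least $1/4$ if $k=12d$.*

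For small $L$, an interview finds $d$ memberships with probability roughly $(wL/d)^d$. The lemma shows that the rare annotators for whom this happens are informative about new labels. In the worst case, nothing better can be done. Write
$$\Phi_d(w,L)=\min\Big\{\frac1{w^2},\ \frac1w\Big[1+\Big(\frac d{wL}\Big)^d\Big]\Big\}.$$

**Theorem 4 (Depth–workload law).** *Under the constituency model, there are constants $c,C>0$, depending only on $p_0,p_1$, with the following property. Let $d,L\ge1$ be integers such that $2\le d\le1/w$ or $L\ge Cd\log(2d/w)$. Then*
$$c\log(1/\varepsilon)\,\Phi_d(w,CL)\ \le\ \sup_{\mathcal P}M(\mathcal P,L)\ \le\ C\log(1/\varepsilon)\,\Phi_d(w,cL).$$
*The supremum is over populations of dimension at most $d$ whose constituencies have mass at least $w$. The lower bound holds for all $d,L\ge1$.*

## 4 CONSEQUENCES FOR ANNOTATION DESIGN

Within the model, these results answer three questions. **(Q1)** Does replacing exact recovery by FDR control remove the inverse-square cost? **(Q2)** How much workload lowers that cost? **(Q3)** When does the cost stop depending on $w$?

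**Q1: Selection alone.** It does not remove the cost. Every leaf of an interview has probability at least $\eta^L$, so $m_a(A)\le\eta^{-L}\mu(A)$. If some constituency has mass $w$, Proposition 1 gives
$$M(\mathcal P,L)\ge\frac{\eta^{2L+3}}{12}\cdot\frac{\log(1/\varepsilon)}{(w\Delta)^2}.$$
At bounded workload, the barrier therefore survives both abstention and adaptivity.

**Q2: The transition.** Fix $d\ge2$, the vote rates, and $\varepsilon$. Theorem 4 gives three regimes as $w\to0$.

| Workload | Order of the worst-case depth |
|---|---|
| $L\le w^{-(1-1/d)}$ | $w^{-2}$ |
| $w^{-(1-1/d)}\le L\le w^{-1}$ | $w^{-(d+1)}L^{-d}$ |
| $L\ge w^{-1}$ | $w^{-1}$ |

If instead $\log(1/w)\le d\le1/w$, the whole drop occurs within a constant factor of $L=d/w$.

**Q3: Small representative panels.** Let $\tau$ be the fractional size of the smallest panel that represents every constituency:
$$\tau=\min\Big\{\sum_ux_u:\ x\ge0,\ \sum_{u\in A}x_u\ge1\ \ \forall A\in\mathcal A\Big\}.$$

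**Corollary 5 (Large workloads).** *Under the constituency model, for each $\mathcal P$ and all sufficiently large $L$, the depth $M(\mathcal P,L)$ has order $\tau\log(1/\varepsilon)/\Delta^2$, with constants depending only on $\eta$.*

Always $\tau\le\min\{1/w,|\mathcal A|\}$. With enough workload, a bounded number of perspectives can thus be covered at a depth independent of how rare they are.

## 5 DISCUSSION

In this model, the cost of a minority perspective depends on how much can be learned about an annotator before that annotator leaves. Depth alone does not tell us whether a collection scheme can recover minority labels.

The results have limits. The upper bounds amortize a pilot over a large table, and we do not quantify the required table size, which depends on the population. Choosing the plan involves a linear program that is very large in $L$. The power guarantee uses two known vote rates, although FDR control needs only an upper bound on the noise rate. Two gaps remain open: the sharp dependence on $\Delta$ in Theorem 4, and the logarithmic factor between Proposition 1 and Theorem 2.

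## ETHICS STATEMENT

Interviews infer group membership from answers. Profiles may therefore reveal sensitive attributes even when no demographics are collected, and their use calls for informed consent. Validity here means endorsement by a constituency, which does not establish that a label is true or harmless.

## A NOTATION SUMMARY

| Notation | Description |
|---|---|
| $n,\ T,\ L$ | Number of pairs, total votes, and workload |
| $w,\ d$ | Lower bound on constituency mass, and upper bound on dimension |
| $\pi,\ q,\ \varepsilon$ | Valid fraction, FDR level, and miss rate |
| $m_a(A)$ | Probability that an annotator with profile $a$ belongs to $A$ |
| $I_L,\ J_L$ | Values of the best plan and the best graded plan |

## B ADDITIONAL THEORETICAL RESULTS

The *drop test* with gap $\delta\in(0,1]$ and length $r$ reads votes $Y_1,Y_2,\dots$ and tracks $S_t=\sum_{i\le t}(Y_i-p_0-\delta/2)$. It fails at the first $t\le r$ with $S_t\le-1/(4\delta)$, and passes if there is no such $t$.

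**Lemma 6 (Drop test).** *(a) If all conditional vote means are at most $p_0$, the test survives $t$ votes with probability at most $2e^{-\delta^2t/2}$. Its expected length is at most $6/\delta^2$.*

*(b) If they are all at least $p_0+\delta$, it passes with probability at least $1/2$. It fails at vote $t$ with probability at most $e^{-\delta^2t/2}$.*

**Lemma 7 (Grading).** *We have $J_L\ge w^2/4$ and $I_L\le(4|\Gamma|+1)J_L$.*

**Proposition 8 (Good plans exist).** *There are $c,C>0$, depending only on $p_0,p_1$, such that if $\mathcal P$ has dimension at most $d\ge1$ and $L\ge Cd\log(2d/w)$, then*
$$J_L\ge cw\min\{1,(cwL/d)^d\}.$$

**Proposition 9 (A hard population).** *For every $d\ge1$ and $w\le1/2$, there is a population of dimension at most $d$, with constituencies of mass at least $w$, such that for all $L$,*
$$I_L\le C\min\{w,\ w^2+w(CwL/d)^d\},$$
*where $C$ is absolute.*

## C PROOFS OF THEORETICAL RESULTS

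### Proof of Proposition 1

Assume $\mathbb ET<\infty$. Let $b_j$ be the number of votes that annotator $j$ casts on invalid pairs. Let $m_j(A)$ be the probability that $U_j\in A$, given the final transcript, the procedure's random seed, and all the $A_h$. Given the seed and the $A_h$, the likelihood of a transcript factorizes over annotators. Hence $m_j$ is obtained by reweighting $\mu$ with the likelihood of $j$'s votes on valid pairs.

*Step 1 (information available).* Fix $h$ and $A$. Let $P_0$ and $P_A$ be the joint laws of the transcript, the seed, and $(A_g)_{g\ne h}$, given $A_h=\varnothing$ and $A_h=A$ respectively. Put $\xi(1)=\Delta/p_0$ and $\xi(0)=-\Delta/(1-p_0)$. With $m_j$ computed under $A_h=\varnothing$, the factorization gives
$$\frac{dP_A}{dP_0}=\prod_{j\text{ voted on }h}(1+z_j),\qquad z_j=m_j(A)\,\xi(Y_{hj}).$$

By the tower property,
$$\mathbb E_0[\mathbb 1\{j\text{ voted on }h\}z_j]=\mathbb E_0[\mathbb 1\{j\text{ voted on }h\}\,\mathbb 1\{U_j\in A\}\,\xi(Y_{hj})]=0.$$
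The last equality holds because, under $A_h=\varnothing$, the variable $\xi(Y_{hj})$ is centered and independent of the pair consisting of $U_j$ and the decision to request this vote.

Now $-\log(1+z)\le-z+z^2/(1+z)$, while $1+z_j\ge\eta$ and $|\xi|\le\Delta/\eta$. Summation over $j$ is justified by $\mathbb E_0T<\infty$, and yields
$$\mathrm{KL}(P_0\|P_A)\le\frac{\Delta^2}{\eta^3}\,\mathbb E_0\sum_{j\text{ voted on }h}m_j(A)^2.\tag{3}$$

*Step 2 (information required).* Let $\alpha=n^{-1}\sum_h\Pr(h\in\widehat{\mathcal R}\mid A_h=\varnothing)$. Since $|\widehat{\mathcal R}|\le n$, we have $(1-\pi)\alpha\le\mathrm{FDR}\le1/4$. Assumption III implies $\pi\le1/2$, so $\alpha\le1/2$. By data processing and convexity, the average over $h$ of the left side of (3) is at least the Bernoulli divergence
$$\mathrm{kl}(\alpha\|\mathrm{Power}_A)\ge(1-\alpha)\log(1/\varepsilon)-\log2\ge\tfrac16\log(1/\varepsilon).$$
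Multiply (3) by $1-\pi$ and sum over $h$. For every $A$,
$$\mathbb E\sum_jb_jm_j(A)^2\ge\frac{\eta^3n\log(1/\varepsilon)}{12\Delta^2}.\tag{4}$$

*Step 3 (extracting a plan).* Fix $j$. Condition on the seed, all constituencies, all potential votes of other annotators, and all potential votes of $j$ on invalid pairs. These variables are independent of $U_j$. The run is now a function of $j$'s answers on valid pairs. It therefore defines a decision tree of depth at most $L$, whose leaf determines $b_j$ and has posterior $m_j$.

Mark each leaf *keep* with probability $b_j/L$. The cost of this random interview is the expected number of votes cast by $j$. Its numerator in the definition of $I_L$ is $\mathbb E[b_jm_j(A)^2]$.

Add the laws of these interviews over $j$, discarding interviews of cost zero. The total weight is at most $\mathbb ET$, so normalizing gives a plan. Thus $\min_A\mathbb E\sum_jb_jm_j(A)^2\le I_L\,\mathbb ET$, and (4) completes the proof. □

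### Proof of Lemma 6

In case (a), Hoeffding's lemma gives $\mathbb Ee^{2\delta S_t}\le e^{-\delta^2t/2}$. Markov's inequality gives the survival bound, and summing over $t\ge0$ bounds the expected length.

In case (b), $e^{-4\delta S_t}$ is a nonnegative supermartingale, so it reaches $e$ with probability at most $1/e$. Also $\Pr(S_t\le0)\le\mathbb Ee^{-2\delta S_t}\le e^{-\delta^2t/2}$. □

### Proof of Lemma 7

Ask nothing, keep everyone, and take $\gamma\in\Gamma\cap(w/2,w]$. This gives $J_L\ge w^2/4$. Next, for $m\in[0,1]$,
$$m^2\le w^2/4+4\sum_{\gamma\in\Gamma}\gamma^2\mathbb 1\{m\ge\gamma\}.$$
Grading any plan by an independent uniform element of $\Gamma$ therefore gives $I_L\le w^2/4+4|\Gamma|J_L$. □

### Proof of Theorem 2

Asymptotic notation refers to $n\to\infty$ with everything else fixed. The procedure aborts and releases nothing if a step cannot be carried out. It also aborts on reaching $128C_1n\log(1/\varepsilon)/(w\Delta)^2$ votes, where $C_1$ is the absolute constant in Step 3.

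*Step 1 (pilot).* Set aside $\lceil\log\log(n+2)\rceil$ pairs. For each nonempty set $S$ of at most $L+1$ of them, ask $\lceil\sqrt n\rceil$ new annotators to vote on all of $S$. This uses $o(n)$ votes.

The product $\prod_{h\in S}(Y_{hj}-p_0)/\Delta$ is bounded and has conditional mean $\mu(\bigcap_{h\in S}A_h)$. There are $O(\log n)$ sets $S$. By Hoeffding's inequality, with probability $1-o(1)$ all these masses are estimated to within $n^{-1/8}$.

Discard pairs of estimated mass below $w/2$. Group two remaining pairs together if the resulting estimate of $\mu(A_h\triangle A_g)$ is below $n^{-1/9}$. With probability $1-o(1)$, the groups correspond exactly to $\mathcal A$ and each has at least $L+1$ members. Every interview can then be carried out with distinct pilot pairs as questions.

There are finitely many graded interviews. For a leaf $a$ of one of them, let $P(a)\ge\eta^L$ be the probability of reaching it. Both $P(a)$ and $P(a)m_a(A)$ are known affine functions of intersection masses of order at most $L+1$. So with probability $1-o(1)$, the plug-in estimates satisfy
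$$\tfrac12\le\widehat P(a)/P(a)\le2,\qquad|\widehat m_a(A)-m_a(A)|\le w/16\qquad\text{for all }a,A.$$
Call the pilot *good* if all these events occur. Steps 2–4 are analyzed conditionally on a good pilot, with bounds uniform over good pilots.

*Step 2 (plan).* In (2), replace leaf probabilities by their estimates and the event $m_a(A)\ge\gamma_a$ by $\widehat m_a(A)\ge3\gamma_a/4$. Maximizing is a finite linear program. Let $\widehat J$ be its value, and let the maximizing plan give probability $x_i$ to interview $i$. Since $\gamma_a\ge w/4$,
$$m_a(A)\ge\gamma_a\ \Longrightarrow\ \widehat m_a(A)\ge3\gamma_a/4\ \Longrightarrow\ m_a(A)\ge\gamma_a/2.$$
In particular $\widehat J\ge J_L/4\ge w^2/16$. For the chosen plan, put
$$Z=\widehat{\mathbb E}[\mathbb 1_{\rm keep}\gamma_a^2],\qquad g=\min_A\widehat{\mathbb E}[\mathbb 1_{\rm keep}\gamma_a^2\mathbb 1\{\widehat m_a(A)\ge3\gamma_a/4\}].$$
Then $\widehat J=Lg/\widehat{\mathrm{cost}}$ and $1\le Z/g\le1/\widehat J$.

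*Step 3 (tests).* Give each non-pilot pair $N=\lceil2(Z/g)\log(2/\varepsilon)\rceil$ tests, one after another. Each test independently selects a kept leaf $a$ of interview $i$ with probability $x_i\widehat P(a)\gamma_a^2/Z$. It runs the drop test on annotators of that profile, with
$$\delta_a=\Delta\gamma_a/2,\qquad r_a=\big\lceil2\delta_a^{-2}\log\big(4N/(q\pi)\big)\big\rceil.$$

Collect the votes in rounds, one vote for each unfinished pair per round. In each round, split the requests for a profile into batches of $L$, with at most one smaller batch. Give each batch to an unused annotator of that profile, who then retires. The workload is at most $2L$, and there are $O(1)$ rounds.

Suppose for now that the pools are unlimited. An unused annotator of profile $a$ has type distributed as $\mu(\cdot\mid a)$. Given the constituencies and earlier rounds, the next vote on $h$ therefore has mean $p_0+\Delta m_a(A_h)$. By Lemma 6(b), each test of a valid pair passes with conditional probability at least $g/(2Z)$. Whatever its constituency, the pair fails all tests with probability at most $\varepsilon/2$.

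We have $N\le C/(w^2\varepsilon)$, so Assumption III bounds $\pi\log(4N/(q\pi))$ by an absolute constant. A test at $a$ thus has expected length at most $6/\delta_a^2+\pi r_a\le C/(\Delta\gamma_a)^2$. Consequently the expected number of votes that one pair requests from profile $a$ is at most
$$Dx_i\widehat P(a),\qquad D:=\frac{C_1\log(1/\varepsilon)}{\Delta^2g},\tag{5}$$
for an absolute constant $C_1$.

We also need concentration. Let $f_h$ be a fixed bounded function of pair $h$'s constituency, selected profiles, and votes. Reveal constituencies and selected profiles first, and then one round at a time. At each stage, the conditional mean of $f_h$ depends only on the history of $h$. The Doob martingale of $\sum_hf_h$ therefore starts at a sum of independent bounded terms. Each increment is a sum over batches of conditionally independent, centered, bounded terms. Hence
$$\mathrm{Var}\Big(\sum_hf_h\Big)=O(n).\tag{6}$$

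*Step 4 (supply, cost, and power).* Before testing, give interview $i$ to $\lceil2Dx_in/L+n^{2/3}\rceil=O(n)$ new annotators. The pool at a kept leaf $a$ has variance $O(n)$ and expected size at least
$$Dx_i\widehat P(a)n/L+\eta^Ln^{2/3}.$$
The number of annotators needed from it is at most the number of requests divided by $L$, plus the number of rounds. By (5), (6), and Chebyshev's inequality, some pool runs out with probability $o(1)$.

Charge each recruit for the interview, and for $L$ more votes if kept. The total charge bounds the votes used after the pilot. It has variance $O(n)$ and mean at most
$$\frac{2Dn}L\,\mathrm{cost}+o(n)\le\frac{16C_1n\log(1/\varepsilon)}{\Delta^2J_L}+o(n).$$
Since $J_L\ge w^2/4$, the vote cap is reached with probability $o(1)$. The cap also ensures that bad pilots contribute $o(n)$ to $\mathbb ET$. This proves the first depth bound, and Lemma 7 gives the second.

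By (6), at least $\pi n/2$ pairs pass with probability $1-o(1)$. Every exceptional event above still has probability $o(1)$ given $A_h=A$, because $\pi\nu(A)>0$ is fixed. Hence $\mathrm{Power}_A\ge1-\varepsilon/2-o(1)$ for every $A$.

*Step 5 (FDR).* For any pilot, good or not, Lemma 6(a) shows that an invalid pair passes some test with probability at most $q\pi/2$. A nonempty release has at least $\pi n/2$ members. Thus
$$\mathrm{FDR}\le\frac{nq\pi/2}{\pi n/2}=q.$$
This step uses only the bound on the conditional means of invalid votes.

For the last assertion, skip Steps 1 and 2 and use the empty interview from Lemma 7 with $L=1$. □

### Proof of Lemma 3

Let $k=d+1$. Some membership pattern $S\subseteq[k]$ does not occur. Every point of $\bigcap_{i\in S}B_i$ then lies in some $B_i$ with $i\notin S$, so $\sum_{i\notin S}\mu_S(B_i)\ge1$. There are $(d+1)2^d\le4^d$ pairs $(i,S)$, which proves the first claim.

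Let $k=12d$, and call the average $\bar m$. Draw $S$ uniformly, draw $V\sim\mu_S$, and set $W=\{i:V\in B_i\}\supseteq S$. Sauer's (1972) lemma states that a family of subsets of $[k]$ shattering no $d+1$ points has at most $\sum_{i\le d}\binom ki\le(ek/d)^d$ members. This bounds the number of values of $W$.

The average over $i$ of $\Pr(i\in W\setminus S)$ is $\bar m/2$. Write $H$ for entropy and $H_2$ for binary entropy. Subadditivity and concavity give
$$k\log2=H(S)\le H(W)+H(W\setminus S)\le d\log(12e)+kH_2(\bar m/2).$$
Thus $H_2(\bar m/2)>0.40>H_2(1/8)$, and $\bar m>1/4$. □

### Proof of Proposition 8

We keep every annotator and use a single target $\gamma$, so the cost is at most $2L$. For a plan, define
$$F(A)=\mathbb E(m_a(A)-\gamma)_+=\max_G\mathbb E\big[\mathbb 1\{a\in G\}(\mathbb 1\{U\in A\}-\gamma)\big],\tag{7}$$
where $G$ ranges over sets of profiles. Then
$$\tfrac12\Pr\big(U\in A,\ m_a(A)\ge2\gamma\big)\le F(A)\le\Pr\big(m_a(A)\ge\gamma\big).\tag{8}$$

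The function $F(A)$ is linear in the plan, and there are finitely many interviews. By the minimax theorem, to bound $\max_{\rm plans}\min_AF(A)$ from below it suffices to bound $\max_{\rm plans}\mathbb E_{A\sim\lambda}F(A)$ for every distribution $\lambda$ on $\mathcal A$. Fix $\lambda$.

*Step 1 (probes).* To *probe* $B$, run the drop test with gap $\Delta$ and length $r$ on one annotator's votes on labels of constituency $B$. Members of $B$ pass with a common probability $\theta\ge1/2$. Nonmembers pass with probability at most $2e^{-\Delta^2r/2}$.

Let $X$ be the length of the probe if it fails, and zero otherwise. By Lemma 6, $X$ has an exponential tail, uniformly in $r$ and in membership. Hence $\mathbb Ee^{c_1X}\le2$ for some $c_1=c_1(\Delta)>0$. Set
$$K=\min\{\lfloor c_1L/4\rfloor,\lceil768d/w\rceil\},\qquad r=\lceil2\Delta^{-2}\log(8K/w^2)\rceil.$$
For large enough $C$, the hypothesis on $L$ gives $K\ge d$, $12dr\le L/2$, and $e^{-c_1L/4}\le w^2/4$. Choose
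$$(k,\kappa)=\begin{cases}(12d,\ 1/4),&K\ge768d/w,\\(d+1,\ 4^{-d}),&K<768d/w,\end{cases}\qquad\gamma=\kappa/4.$$

The interview draws $s\sim\mathrm{Bin}(k-1,1/2)$ and probes independent draws from $\lambda$. It stops after $s$ passes, $K$ probes, or $L$ votes, whichever comes first. Its *record* consists of $s$, the sets probed, and their pass or fail outcomes.

In the *ideal* interview, nonmembers never pass and there is no limit on votes. Passing probes use at most $kr\le L/2$ votes. The real and ideal records can therefore be coupled, with the same $U$, to differ with probability at most
$$2Ke^{-\Delta^2r/2}+2^Ke^{-c_1L/2}\le w^2/2.$$
By the second expression in (7), the real $F(A)$ is at least its ideal counterpart minus $w^2/2$. Here the ideal counterpart uses the posterior given the ideal record.

*Step 2 (exchangeable blocks).* Let $\deg(u)=\lambda\{B:u\in B\}$. Since $\mathbb E\deg(U)\ge w$,
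$$\mathbb E[\deg(U)\mathbb 1\{\deg(U)\ge w/2\}]\ge w/2.\tag{9}$$

Condition on $U=u$ with $\deg(u)\ge w/2$. Continue the ideal probes indefinitely, and cut them into blocks, each ending at a pass. The blocks are i.i.d. Their lengths are geometric with success probability $\theta\deg(u)\ge w/4$. The last set $B_i$ of block $i$ has law $\lambda(\cdot\mid u\in B)$ and is independent of the block's length.

For $S\subseteq[k]$, let $\mu_S$ be $\mu$ reweighted by the likelihood of the outcomes in the blocks indexed by $S$. This is well defined because $u$ has positive likelihood, and it is supported on $\bigcap_{i\in S}B_i$.

Let $A^+\sim\lambda(\cdot\mid u\in B)$ be independent of $s$ and the blocks. For a uniform pair $(i,S)$ with $i\notin S$, the size $|S|$ has the law of $s$. Lemma 3 and exchangeability therefore give $\mathbb E\,\mu_{[s]}(A^+)\ge\kappa$, and so
$$\Pr\big(\mu_{[s]}(A^+)\ge2\gamma\mid U=u\big)\ge\kappa/2.\tag{10}$$
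The same argument proves (10) when each block is conditioned to have length at most some $b\ge1$. Whenever the first $s$ blocks fit within $K$ probes, $\mu_{[s]}$ is the posterior at the end of the ideal interview.

*Step 3 (fitting the blocks).* Suppose $K\ge768d/w$. The first $s$ blocks have mean total length at most $48d/w$, so they fail to fit with probability at most $1/16$. By (8)–(10), the ideal value of $\mathbb E_\lambda F$ is at least $\rho:=w/64$.

Otherwise, put $b=\lfloor K/d\rfloor\ge1$. Each block has length at most $b$ with probability at least $g_0=1-e^{-bw/4}$. Since $bw<768$ and $K=\lfloor c_1L/4\rfloor$, we have $g_0\ge c'wL/d$ for some $c'=c'(\Delta)>0$. For every $s\le d$, the first $s$ blocks are all this short with probability at least $g_0^d$, and then they fit. By (8), (9), and the conditioned form of (10), the ideal value is at least $\rho:=(w/8)(g_0/4)^d$.

In both cases $\rho$ does not depend on $\lambda$. If $\rho\ge w^2$ and $\gamma\ge w/4$, the real value is at least $\rho/2$ and $\gamma\in\Gamma$. The minimax theorem and (8) then give $J_L\ge\gamma^2\rho/4$. If either condition fails, the same inequality follows from $J_L\ge w^2/4$. Substituting $\gamma$ and $\rho$ proves the claim. □

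### Proof of Proposition 9

By Bertrand's postulate, there is a prime $Q$ with $1/(2w)<Q\le1/w$. Let $\mu$ be uniform on $\mathbb F_Q^d$, and let $\nu$ be uniform on the affine hyperplanes. Each has mass $1/Q\ge w$. If $d+1$ hyperplanes share a point, their normals are linearly dependent, so one contains the intersection of the others. The dimension is therefore at most $d$.

*Step 1 (collision probability).* A random hyperplane contains a given point with probability $1/Q$, and two given distinct points with probability at most $1/Q^2$. With $\chi_a=\sum_u\Pr(U=u\mid a)^2$, this gives
$$\mathbb E_{A\sim\nu}\,m_a(A)^2\le\min\{1/Q,\ 1/Q^2+\chi_a/Q\}.\tag{11}$$
Hence $I_L\le1/Q\le2w$. This proves the proposition if $Q<4$ or $L>dQ$, so assume $Q\ge4$ and $L\le dQ$.

Let $t$ be the number of questions asked, and put $N_L=\sum_{i\le d}\binom Li$. We claim that every plan satisfies
$$L\,\mathbb E[\mathbb 1_{\rm keep}\chi_a]\le\frac2Q\,L\Pr(\text{keep})+\frac{4dN_L}{Q^d}\,\mathbb Et.\tag{12}$$

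*Step 2 (removing noise).* Write each vote as a function of a membership bit and independent noise. Revealing the bits and the noise leaves $t$ and the keep decision unchanged. By Jensen's inequality it can only increase the left side of (12). After conditioning on the noise and the interview, it suffices to treat a deterministic tree of exact membership questions.

A reachable leaf of such a tree is a set of $v$ points. It has probability $v/Q^d$ and $\chi_a=1/v$, so it contributes exactly $Q^{-d}$ to $\mathbb E\chi_a$.

*Step 3 (counting leaves).* Along a path, the positive answers cut out an affine subspace. At most $d$ of them lower its dimension. Their positions determine the path, since at any other position the answer is positive exactly when the hyperplane contains the current subspace. So there are at most $N_L$ reachable leaves.

Let $t_0$ be the length of the all-negative path. Its $i$th question is reached with probability at least $1-(i-1)/Q$.

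If $t_0>Q/2$, then $\mathbb Et\ge Q/4\ge L/(4d)$. Inequality (12) follows from $\mathbb E\chi_a\le N_L/Q^d$.

If $t_0\le Q/2$, then $\mathbb Et\ge t_0/2$. The all-negative leaf contains at least half the points, so it has $\chi_a\le2/Q$. Every other leaf has its first positive answer at one of $t_0$ positions. There are thus at most
$$t_0\sum_{i\le d-1}\binom{L-1}i\le\frac{t_0\,dN_L}L$$
other reachable leaves, and (12) follows again.

Combining (11) and (12) gives
$$I_L\le\frac3{Q^2}+\frac{4dN_L}{Q^{d+1}}.$$
If $L\ge d$, then $dN_L/Q^d\le(2eL/(dQ))^d\le(4ewL/d)^d$. If $L<d$, then $dN_L/Q^d\le(4/Q)^d\le4/Q$. Both cases give the stated bound. □

### Proof of Theorem 4

Propositions 1 and 9 give a population with
$$M(\mathcal P,L)\ge c\log(1/\varepsilon)\max\Big\{\frac1w,\ \min\Big\{\frac1{w^2},\frac1w\Big(\frac d{CwL}\Big)^d\Big\}\Big\}.$$
The maximum is at least $\Phi_d(w,CL)/2$, which proves the lower bound.

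If $\lfloor L/2\rfloor$ meets the hypothesis of Proposition 8, apply Theorem 2 with that value in place of $L$. Proposition 8 and Lemma 7 give the upper bound.

Otherwise, provided the constant in the theorem is large enough, we have $2\le d\le1/w$ and $L\le C_0d\log(1/w)$ for a constant $C_0$. For small enough $c$,
$$\frac d{cwL}\ge\frac1{cC_0w\log(1/w)}\ge w^{-1/2}.$$
Since $d\ge2$, this gives $\Phi_d(w,cL)=w^{-2}$. The workload-one procedure of Theorem 2 attains that bound. □

### Proof of Corollary 5

For a plan that keeps someone, let $\sigma$ be the law of a kept annotator's type. By the definition of $\tau$, we have $\min_A\sigma(A)\le1/\tau$. Since $m^2\le m$, it follows that $I_L\le1/\tau$, and Proposition 1 gives the lower bound.

For the upper bound, merge types with identical memberships and let $x$ attain $\tau$. Ask $t$ questions about each constituency and estimate the type by maximum likelihood. Keep an annotator of estimated type $u$ with probability $zx_u/\mu(u)$, where $z>0$ makes all these probabilities at most one. Use $\gamma=1/2$.

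As $t\to\infty$, the estimate is consistent and $m_a(A)\to\mathbb 1\{U\in A\}$ in probability. Hence
$$\Pr(\text{keep})\to z\tau,\qquad\Pr\big(\text{keep},\,m_a(A)\ge1/2\big)\to z\sum_{u\in A}x_u\ge z.$$
Fix a large $t$. For all sufficiently large $L$, the interview is a negligible part of the cost, and $J_L\ge1/(8\tau)$. Theorem 2 completes the proof. □
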